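# A short proof of weak convergence of an inertial Tseng extragradient algorithm for monotone variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Xu proved that an inertial Tseng extragradient algorithm with line search converges weakly in a real Hilbert space to a common solution of a monotone Lipschitz variational inequality and the fixed point problem of a quasi-nonexpansive mapping $U$, provided that such a solution exists and $I-U$ is demiclosed at zero. We give a short, self-contained proof in which a sum of two squares decreases along the iteration. It allows the same relaxation parameters $0<\beta\le\beta_n\le 1/2$ and any inertial parameters $0\le\alpha_n\le\alpha<1/3$, whereas their theorem requires a non-decreasing sequence in $[0,1/4]$. We also show that their companion strong convergence theorem, stated for step sizes $0<\tau\le\tau_n\le 1/L$ with $L$ the Lipschitz constant, can fail when $\tau_n\to1/L$, and we prove it in all other cases.

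**Keywords.** Variational inequality; Tseng's extragradient method; Inertial method; Quasi-nonexpansive mapping; Lyapunov function.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $A:H\to H$, the variational inequality problem asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

We write $VI(C,A)$ for its solution set. Given a second mapping $U:H\to H$, we look for a point of

$$S:=Fix(U)\cap VI(C,A).$$

For monotone and Lipschitz continuous $A$, Korpelevich's extragradient method [1] solves (1.1) with two projections per iteration. In 2000, Tseng [2] replaced the second projection by an explicit correction. His step takes a point $w_n$ to the point $z_n$ given by

$$\begin{cases}y_n=P_C(w_n-\tau_nAw_n),\\ z_n=y_n-\tau_n(Ay_n-Aw_n).\end{cases} \tag{1.2}$$

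Thong and Hieu [3] studied this step with an Armijo-type rule for $\tau_n$. In 2001, Alvarez and Attouch [4] analysed the proximal method applied at the extrapolated point

$$w_n=x_n+\alpha_n(x_n-x_{n-1}), \tag{1.3}$$

and obtained weak convergence for non-decreasing $\alpha_n\in[0,\alpha]$ with $\alpha<1/3$. In 2020, Tian and Xu [5] combined (1.2), (1.3) and the Armijo-type rule with the Mann step

$$x_{n+1}=(1-\beta_n)w_n+\beta_nUz_n. \tag{1.4}$$

Their main result [5, Theorem 3.5] is weak convergence to a point of $S$ when $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, $\{\alpha_n\}\subset[0,1/4]$ is non-decreasing and $0<\beta\le\beta_n\le1/2$. The necessary assumption $S\ne\emptyset$ is implicit there.

Their proof follows the scheme of [4], which has three stages.

(a) For $p\in S$, the monotonicity of $\{\alpha_n\}$ is used to show that

$$\Gamma_n=\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2$$

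is non-increasing.

(b) Since $\Gamma_n$ contains a negative term, a second recursion is solved to bound it from below.

(c) A third recursion, for the positive parts of $\|x_n-p\|^2-\|x_{n-1}-p\|^2$, shows that $\|x_n-p\|$ converges.

A further limiting argument in [5] then gives $w_n-y_n\to0$. The three stages also appear, with variants of $\Gamma_n$, in the analysis of general inertial Mann iterations by Maulén, Fierro and Peypouquet [6, Theorem 4], and in the 2026 work of Le, Mazgouri and Théra [7].

In this paper, we replace all of these steps by one inequality. We measure the distance to $p$ from a shifted point $u_n=x_n+t_n(x_n-x_{n-1})$ and show that

$$E_n=\|u_n-p\|^2+\|u_n-x_n\|^2$$

decreases by at least a fixed multiple of $\|x_{n+1}-x_n\|^2+\|w_n-y_n\|^2$. The decrease comes from the same identity that handles Tseng's step. Stage (b) disappears because $E_n\ge0$, and stage (c) disappears because $u_n-x_n\to0$. On the inertial parameters, the argument needs only $0\le\alpha_n\le\alpha<1/3$.

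Several ingredients are borrowed. The shifted point is standard in accelerated convex minimization, where it is paired with objective values; see Beck and Teboulle [8]. Our $1+t_n$ are the weights that Attouch and Cabot [9] introduced for general $\alpha_n$. They also used these weights for maximally monotone operators with general extrapolation coefficients [10], so we do not claim the bound $1/3$ or the use of non-monotone $\alpha_n$ as new ideas. Our treatment of (1.2) follows the relative-error viewpoint of Solodov and Svaiter [11]. Sadeghi, Banert and Giselsson [12] take a related view of inertia, as a deviation whose size is controlled during the run. Our contribution is the direct proof through $E_n$.

Section 2 fixes the terminology. Section 3 proves the weak convergence theorem, and then a corrected form of the strong convergence theorem [5, Theorem 3.7]. Section 4 shows that the correction is needed, and Section 5 concludes.

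## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$.

A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. A mapping $U$ with $Fix(U)\neq\emptyset$ is *quasi-nonexpansive* if $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(U)$. We call $I-U$ *demiclosed at zero* if $x_n\rightharpoonup q$ and $x_n-Ux_n\to0$ imply $Uq=q$.

Expanding the squares gives, for all $a,b,c,p\in H$,

$$\|a-p\|^2-\|b-p\|^2=\|a-c\|^2-\|b-c\|^2+2\langle a-b,c-p\rangle. \tag{2.1}$$

The projection onto a nonempty closed convex set $K$ satisfies

$$\langle w-P_Kw,\,P_Kw-x\rangle\ge0,\quad\forall w\in H,\ x\in K. \tag{2.2}$$

**Lemma 2.1** (Opial [13]). *Let $\emptyset\ne S\subset H$. If $\|x_n-p\|$ converges for every $p\in S$ and $\omega_w(x_n)\subset S$, then $\{x_n\}$ converges weakly to a point of $S$.*

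*Proof.* The sequence is bounded, so it suffices to show that any $q,q'\in\omega_w(x_n)$ coincide. Since $\|x_n-q'\|^2-\|x_n-q\|^2$ converges, so does $\langle x_n,q-q'\rangle$. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, whence $q=q'$. □

## 3. Main results

In this section we make the following standing assumption.

**(H)** $A:H\to H$ is monotone and $L$-Lipschitz continuous with $L>0$; $U:H\to H$ is quasi-nonexpansive; $I-U$ is demiclosed at zero; and $S=Fix(U)\cap VI(C,A)\ne\emptyset$.

### 3.1. Weak convergence

**Algorithm 3.1** ([5, Algorithm 3.1]). Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$, define $w_n$ by (1.3), $y_n$ and $z_n$ by (1.2), and $x_{n+1}$ by (1.4). Here $\tau_n$ is the largest element of $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which the resulting $y_n$ satisfies $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

Every trial step not exceeding $\mu/L$ is accepted. Hence the search terminates and, with $\tau=\min\{\gamma,\mu l/L\}$,

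$$\tau_n\ge\tau>0,\qquad\|z_n-y_n\|\le\mu\|w_n-y_n\|. \tag{3.1}$$

We first prove the two standard facts about Tseng's step that we need. Inertia plays no part in them.

**Lemma 3.2.** *Assume (H). Let $w_n,y_n,z_n,\tau_n$ satisfy (1.2) and (3.1) with some $\mu\in[0,1]$.*

(i) *For every $p\in S$, $\ \|Uz_n-p\|^2\le\|w_n-p\|^2-(1-\mu^2)\|w_n-y_n\|^2$.*

(ii) *If $w_n-y_n\to0$ and $Uz_n-w_n\to0$, then $\omega_w(w_n)\subset S$.*

*Proof.* We have $w_n-z_n=(w_n-\tau_nAw_n-y_n)+\tau_nAy_n$. So (2.2) and monotonicity give

$$\langle w_n-z_n,y_n-x\rangle\ge\tau_n\langle Ay_n,y_n-x\rangle\ge\tau_n\langle Ax,y_n-x\rangle,\quad\forall x\in C. \tag{3.2}$$

(i) For $x=p$, the right side of (3.2) is nonnegative. Thus (2.1) with $(a,b,c)=(z_n,w_n,y_n)$ yields

$$\|z_n-p\|^2-\|w_n-p\|^2\le\|z_n-y_n\|^2-\|w_n-y_n\|^2.$$

Now use (3.1) and $\|Uz_n-p\|\le\|z_n-p\|$.

(ii) Pass to a subsequence with $w_n\rightharpoonup q$. By (3.1), $w_n-z_n\to0$. Hence $z_n\rightharpoonup q$ and $z_n-Uz_n\to0$, so $Uq=q$.

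Also $y_n\rightharpoonup q$, so $q\in C$. Dividing (3.2) by $\tau_n\ge\tau$ and taking the limit gives $\langle Ax,x-q\rangle\ge0$ for all $x\in C$. Following Minty [14], replace $x$ by $q+s(x-q)$ with $0<s\le1$, divide by $s$ and let $s\to0$. This gives $\langle Aq,x-q\rangle\ge0$, so $q\in S$. □

The next theorem contains [5, Theorem 3.5].

**Theorem 3.3.** *Assume (H), $0\le\alpha_n\le\alpha<\frac13$ and $0<\beta\le\beta_n\le\frac12$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* Fix $p\in S$ and put $\kappa=\beta(1-\mu^2)>0$. From $x_{n+1}-w_n=\beta_n(Uz_n-w_n)$, the bound $2\beta_n\le1$ and Lemma 3.2(i), we get

$$\begin{aligned}2\langle x_{n+1}-w_n,x_{n+1}-p\rangle&=\beta_n\big(2\langle Uz_n-w_n,w_n-p\rangle+2\beta_n\|Uz_n-w_n\|^2\big)\\&\le\beta_n\big(\|Uz_n-p\|^2-\|w_n-p\|^2\big)\le-\kappa\|w_n-y_n\|^2.\end{aligned} \tag{3.3}$$

Define

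$$d_n=x_n-x_{n-1},\qquad t_n=\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad u_n=x_n+t_nd_n.$$

Then $0\le t_n\le t:=\frac{\alpha}{1-\alpha}<\frac12$ and $t_n=\alpha_n(1+t_{n+1})$, so that

$$u_{n+1}-u_n=(1+t_{n+1})d_{n+1}-t_nd_n=(1+t_{n+1})(x_{n+1}-w_n). \tag{3.4}$$

Apply (2.1) with $(a,b,c)=(u_{n+1},u_n,x_{n+1})$. By (3.3) and (3.4),

$$\|u_{n+1}-p\|^2-\|u_n-p\|^2\le\|t_{n+1}d_{n+1}\|^2-\|d_{n+1}-t_nd_n\|^2-\kappa\|w_n-y_n\|^2.$$

Since $\|d_{n+1}-t_nd_n\|^2+\|t_nd_n\|^2\ge\frac12\|d_{n+1}\|^2$, the nonnegative numbers $E_n=\|u_n-p\|^2+\|t_nd_n\|^2$ satisfy

$$E_{n+1}\le E_n-\big(\tfrac12-2t^2\big)\|d_{n+1}\|^2-\kappa\|w_n-y_n\|^2. \tag{3.5}$$

As $t<\frac12$, it follows that $E_n$ converges, $d_n\to0$ and $w_n-y_n\to0$. In particular $u_n-x_n\to0$, so $\|x_n-p\|^2\to\lim E_n$.

Moreover, $w_n-x_n\to0$ and $\beta\|Uz_n-w_n\|\le\|d_{n+1}-\alpha_nd_n\|\to0$. Lemma 3.2(ii) gives $\omega_w(x_n)=\omega_w(w_n)\subset S$, and Lemma 2.1 finishes the proof. □

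**Remark 3.4.** Inequality (3.3) controls the direction $x_{n+1}-w_n$, which is not the increment of $\{x_n\}$. The weights $t_n$ are chosen so that the increment of $\{u_n\}$ is a positive multiple of this direction. They are used only in the proof. For $\alpha_n\equiv\frac14$, one has $u_n=x_n+\frac13(x_n-x_{n-1})$, and the first coefficient in (3.5) is $\frac5{18}$.

### 3.2. Strong convergence

**Algorithm 3.5** ([5, Algorithm 3.6]). Fix $x_0,x_1\in H$ and step sizes $\tau_n>0$. For $n\ge1$, define $w_n$ by (1.3), $y_n$ and $z_n$ by (1.2), and

$$\begin{cases}v_n=(1-\beta_n)w_n+\beta_nUz_n,\\ C_n=\{x\in H:\|v_n-x\|\le\|w_n-x\|\},\\ Q_n=\{x\in H:\langle x-x_n,x_1-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases}$$

In [5], the same set $C_n$ is written with $\|w_n-x\|^2$ expanded.

Theorem 3.7 of [5] asserts strong convergence for all step sizes $0<\tau\le\tau_n\le1/L$. This is false as stated (Example 4.1). We add the condition $\tau_n\not\to1/L$; our other hypotheses are implied by those of [5]. The proof is the usual hybrid projection argument, as in Nakajo and Takahashi [15], arranged so that one weak cluster point in $S$ is enough.

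**Theorem 3.6.** *Assume (H). Let $\{\alpha_n\}$ be bounded, $0<\beta\le\beta_n\le1$, $0<\tau\le\tau_n\le1/L$ and $\liminf\tau_n<1/L$. Then Algorithm 3.5 is well defined, and $\{x_n\}$ converges strongly to $P_Sx_1$, the unique point of $S$ nearest to $x_1$.*

*Proof.* Step 1. *The iterates exist and $S\subset C_n\cap Q_n$.*

Suppose that $x_n$ is defined and $S\subset Q_n$, as is the case for $Q_1=H$. Since $\|z_n-y_n\|\le L\tau_n\|w_n-y_n\|$, Lemma 3.2(i) applies with $\mu=1$. By convexity of the norm, it gives $S\subset C_n$. Each of $C_n$ and $Q_n$ is a closed half-space or $H$. Hence $x_{n+1}$ exists, and (2.2) gives $S\subset Q_{n+1}$.

Step 2. *$Uz_n-w_n\to0$.*

By the definition of $Q_n$,

$$\|x-x_n\|^2+\|x_n-x_1\|^2\le\|x-x_1\|^2,\quad\forall x\in Q_n. \tag{3.6}$$

Taking $x\in S$ shows that $\{x_n\}$ is bounded. Taking $x=x_{n+1}$ then shows that $\|x_n-x_1\|$ is non-decreasing with a finite limit $r$, and that $x_{n+1}-x_n\to0$. Hence $w_n-x_n\to0$. As $x_{n+1}\in C_n$,

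$$\beta\|Uz_n-w_n\|\le\|v_n-w_n\|\le2\|w_n-x_{n+1}\|\to0.$$

Step 3. *$x_n\to P_Sx_1$.*

Choose $\mu\in(0,1)$ and a subsequence along which $L\tau_n\le\mu$ and $x_n\rightharpoonup q$. Along it, Lemma 3.2(i) and Step 2 give, for $p\in S$,

$$(1-\mu^2)\|w_n-y_n\|^2\le\|w_n-p\|^2-\|Uz_n-p\|^2\to0.$$

So $q\in S$ by Lemma 3.2(ii). Weak lower semicontinuity of the norm gives $\|q-x_1\|\le r$. Now (3.6) with $x=q$ yields

$$\|q-x_n\|^2\le r^2-\|x_n-x_1\|^2\to0$$

along the whole sequence. Letting $n\to\infty$ in (3.6) gives $\|x-q\|^2+\|q-x_1\|^2\le\|x-x_1\|^2$ for every $x\in S$. Thus $q$ is the unique point of $S$ nearest to $x_1$. □

## 4. Examples

In both examples, $H=C=\mathbb R$, $A=U=I$ and $L=1$, so that (H) holds with $S=\{0\}$. We run Algorithm 3.5 with $x_0=x_1=1$, $\alpha_n=0$ and $\beta_n=\frac12$. Then

$$w_n=x_n,\qquad y_n=(1-\tau_n)x_n,\qquad v_n=\big(1-\tfrac12\tau_n(1-\tau_n)\big)x_n.$$

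**Example 4.1.** Let $\tau_n\equiv1$. All hypotheses of [5, Theorem 3.7] hold. If $x_n=1$, then $v_n=w_n=1$ and $C_n=Q_n=\mathbb R$, so $x_{n+1}=1$. The sequence is constant and does not converge to $0$.

**Example 4.2.** The strict inequality $\tau_n<1/L$ does not suffice either. Let $\tau_n=1-2^{-n}$. If $0<x_n\le1$, then $C_n=(-\infty,\frac12(v_n+x_n)]\subset Q_n$, and so

$$x_{n+1}=\big(1-\tfrac14\tau_n(1-\tau_n)\big)x_n\in(0,1].$$

Thus $x_n-x_{n+1}\le2^{-n-2}$, and $x_n\ge\frac34$ for all $n$.

## 5. Conclusion

The weak convergence theorem of Tian and Xu follows from two applications of the identity (2.1), one to Tseng's step and one to the shifted sequence $\{u_n\}$, together with the short arguments of Minty and Opial. Under (H) and $0<\beta\le\beta_n\le1/2$, the proof covers every inertial sequence with $0\le\alpha_n\le\alpha<1/3$. It needs no separate boundedness argument and no lemma on second-order difference inequalities. Their strong convergence theorem holds once the case $\tau_n\to1/L$ is excluded, and it can fail in that case.

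## References

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976), 747–756.

[2] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[3] D.V. Thong, D.V. Hieu, Weak and strong convergence theorems for variational inequality problems, Numer. Algorithms 78 (2018), 1045–1060.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[5] M. Tian, G. Xu, Inertial modified Tseng's extragradient algorithms for solving monotone variational inequalities and fixed point problems, J. Nonlinear Funct. Anal. 2020 (2020), Article ID 35.

[6] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

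[7] B.K. Le, Z. Mazgouri, M. Théra, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738.

[8] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183–202.

[9] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018), 849–874.

[10] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243–287.

[11] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.

[12] H. Sadeghi, S. Banert, P. Giselsson, Forward-backward splitting with deviations for monotone inclusions, arXiv:2112.00776.

[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

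[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341–346.

[15] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003), 372–379.
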